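# What Does It Cost to Ignore Data Dependence? Exact Minimax Coverage Errors for Fixed-Length Regression Discontinuity Intervals under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (2026) showed that a regression discontinuity interval with injected noise can ignore data dependence and still have asymptotically exact coverage, and bounded its coverage error in terms of its length. We find the optimal trade-off, including the constant.

We use the same homoskedastic random-design model, with Hölder smoothness $s>2$, $p\ge3$ error moments, and $\beta$-mixing coefficients at most $Bk^{-\gamma}$, where $\gamma>2(p-1)/(p-2)$. The model constants are known. Intervals may be randomized, have nominal level $1-\alpha>2/3$, and have length at most $2r$, where $r\asymp n^{-a}$ and $0<a<s/(2s+1)$. Coverage error is two-sided and worst-case over the model.

Among intervals that are invariant under permutations of the sample, the minimax coverage error is asymptotic to
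$$C_*\,n^{-\gamma}\,r^{-(\gamma+1)\left(\frac p{p-1}+\frac1s\right)},$$
where $C_*$ is given by an extremal problem on the half-line. A clipped kernel estimator with staircase noise approaches this value. Among all intervals, the minimax coverage error is asymptotic to $(1-2\alpha)2^{\gamma-1}Bn^{-\gamma}$. Ignoring the time order therefore costs a power of $n$. A polynomial gap remains when the length bound only has to hold with probability tending to one.

## 1 Introduction

In a sharp regression discontinuity design (RDD), treatment begins when a running variable passes a known cutoff. The effect at the cutoff is the jump $\theta(f)$ of the regression function. The standard intervals for it were developed for independent observations (Calonico, Cattaneo and Titiunik, 2014; Armstrong and Kolesár, 2018).

Work on dependent data falls into two streams. The first estimates the dependence, as in Noack, Olma and Rothe (2026) and Zhao and Song (2026). The second obtains its pivot from auxiliary randomness, as in Song (2016), Leung (2022) and, for RDD, Yuan (2026).

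Yuan's interval has the form $[\hat\theta+\xi\pm r]$, where $\xi$ is simulated noise. It covers when
$$|(\hat\theta-\theta(f))+\xi|\le r .$$
Its coverage error thus depends on two things:

- (i) how the coverage given the data responds to the displacement $\hat\theta-\theta(f)$;
- (ii) how often the displacement is large.

With $S$ derivatives and a radius of order $n^{-S/(2S+1)+\tau}$, Theorem 3 of Yuan (2026) bounds overcoverage by $O(n^{-\tau})$ and undercoverage by $o(n^{-2S/(2S+1)})$. No lower bound is given. To ask how far this result can be improved, we first need to say what ignoring dependence means.

**Definition 1 (Dependence-ignorant intervals).** A possibly randomized interval or estimator is *dependence-ignorant* if its conditional law given the sample is unchanged when the observations are permuted.

Yuan's random-design interval has this property, as do the usual intervals for independent data. Long-run variance estimators and blocking methods do not.

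For a model $\mathcal P$, define the coverage error
$$\mathrm{CE}(\mathrm{CI})=\sup_{\mathbb P\in\mathcal P}\big|\mathbb P(\theta(f)\in\mathrm{CI})-(1-\alpha)\big| .$$
Let $\mathrm{CE}_n^{\rm all}(r)$ be its infimum over all randomized intervals of length at most $2r$. Let $\mathrm{CE}_n^{\rm ign}(r)$ be the infimum over those that are also dependence-ignorant. We have three goals.

- **G1 (Limit of ignorance).** Find $\mathrm{CE}_n^{\rm ign}(r)$ up to a factor $1+o(1)$.
- **G2 (Limit of all inference).** Do the same for $\mathrm{CE}_n^{\rm all}(r)$.
- **G3 (Price).** Determine when ignoring dependence forces a polynomially longer interval.

Under the assumptions of Section 2.1, Theorem 1 achieves G1, Theorem 2 achieves G2, and Corollary 1 achieves G3.

For illustration, take $S=3$, smoothness $s=4$, ten moments, $\gamma=9$ and $r\asymp n^{-2/5}$. These values satisfy Yuan's assumptions.

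| Interval | Coverage error |
|---|---|
| Yuan (2026), Theorem 3 | over: $O(n^{-1/35})$; under: $o(n^{-6/7})$ |
| Best dependence-ignorant, length $\le2r$ | $\asymp n^{-32/9}$ |
| Any dependence-ignorant, length $\le 2r$ with probability $\to1$ | $\gtrsim n^{-4}$ |
| Best unrestricted, length $\le 2r$ | $\asymp n^{-9}$ |

The frameworks differ in two ways. Yuan fixes the process of running variables and errors, whereas our bounds are uniform over such processes and our least favourable processes change with $n$. Also, our intervals use the model constants, whereas Yuan's interval uses only the order $S$.

## 2 Optimal Coverage Error under Dependence Ignorance

### 2.1 Model setups and assumptions

We observe the first $n$ terms of a sequence satisfying
$$Y_i=f_-(X_i)1\{X_i\le0\}+f_+(X_i)1\{X_i>0\}+\varepsilon_i,\qquad \theta(f)=f_+(0)-f_-(0).$$
Fix an integer $S\ge2$ and $s\in(S,S+1]$. For an interval $J$, let $\mathcal G(J)$ consist of the functions $g\in C^S(J)$ with
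$$\Big|g(y)-\sum_{j=0}^S\frac{g^{(j)}(x)}{j!}(y-x)^j\Big|\le|y-x|^s\qquad(x,y\in J).$$

**Assumption 1 (Model).** The class $\mathcal P$ consists of all laws with $f_+/M\in\mathcal G([0,1])$ and $f_-/M\in\mathcal G([-1,0])$ that satisfy the following.

- **A1.** The $X_i$ share a density $f_X$ on $[-1,1]$, and $c_X\le f_X\le C_X$.
- **A2.** $\mathbb E[\varepsilon_i\mid X_i]=0$, $\mathbb E[\varepsilon_i^2\mid X_i]=\sigma^2$, and $\mathbb E[|\varepsilon_i|^p\mid X_i=x]f_X(x)\le B_1$.
- **A3.** For all $i$, all $k\ge k_0$ and all intervals $J$,
$$\mathbb E\big[|\varepsilon_i\varepsilon_{i+k}|1\{X_i,X_{i+k}\in J\}\big]\le c_k|J|+B_2|J|^2 .$$
- **A4.** The sequence $(X_i,\varepsilon_i)$ has $\beta(k)\le Bk^{-\gamma}$ for all $k\geq1$.

Here $\beta(k)$ is the supremum over $t$ of the total variation distance between two laws: the joint law of the past up to $t$ and the future from $t+k$, and the product of their laws. Total variation means $\sup_E|P(E)-Q(E)|$.

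**Assumption 2 (Constants).** We have $0<\alpha<1/3$, $p\ge3$ and $\gamma>2(p-1)/(p-2)$. The constants $M,B,\sigma$ are positive, the $c_k\ge0$ are summable, and
$$0<c_X<\tfrac12<C_X,\qquad B_1>\sigma^p/2,\qquad B_2>\sigma^2/4 .$$
The radius satisfies $r\asymp n^{-a}$ for some $0<a<s/(2s+1)$.

This is the model of Section 4 of Yuan (2026), with modulus $\rho_S(u)=u^{s-S}$ on each side of the cutoff. Yuan's conditions on $S$, the moments and the mixing rate imply ours. The last display says that independent uniform running variables with errors $\pm\sigma$ satisfy the bounds strictly.

Put
$$q=\frac p{p-1},\qquad K=\frac{B_1}{c_X}-\sigma^p>0,\qquad G_\gamma=\frac{(\gamma+1)^{\gamma+1}}{\gamma^\gamma},$$
$$I=\inf\Big\{\int_0^\infty|g|^q:\ g\in\mathcal G([0,\infty))\text{ has compact support},\ g(0)=1\Big\}.$$
Lemma C.1 shows that $0<I<\infty$. The central quantities are
$$m=m(r)=2nc_XK^{1-q}M^{-1/s}I\,(r/2)^{q+1/s},\qquad \pi_n=n\,m^{-\gamma-1}. \tag{1}$$

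For $h\asymp r^{1/s}$, the quantity $nhr^2$ grows polynomially and $m\asymp(nhr^2)r^{q-2}$. Assumption 2 gives $\gamma(2-q)>2>q+1/s$. Consequently
$$m^{-\gamma}=o(r^2),\qquad m/n\gtrsim r^2,\qquad \pi_n\to0\text{ at a polynomial rate}. \tag{2}$$

### 2.2 Observations and motivations

**Observation 1: coverage need not respond to small displacements.** For $0\le\alpha'<1/3$ and $0<w\le r/3$, let $\xi$ have the *staircase density*
$$f_\xi(z)=\frac{1-2\alpha'}{2w}1\{|z|\le w\}+\frac{\alpha'}{2(r-w)}1\{w<|z|\le2r-w\}. \tag{3}$$
The coverage at displacement $z$ is the even function $H(z)=\mathbb P(|z+\xi|\le r)$, and $H(0)=1-\alpha'$. Its derivative $f_\xi(r+z)-f_\xi(r-z)$ vanishes for $0<z<r-w$. For larger $z$ it lies between $-(1-2\alpha')/(2w)$ and $0$. Hence
$$0\le1-\alpha'-H(z)\le\min\Big\{1,\ \frac{1-2\alpha'}{2w}\,(|z|-r+w)_+\Big\}. \tag{4}$$
Under Gaussian noise, by contrast, every nonzero displacement lowers the coverage.

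**Observation 2: ramps have a sharp bound under mixing.** The right side of (4) is a truncated ramp. The next result bounds its expectation.

**Proposition 1.** Let $W_1,\dots,W_n$ be centered, with $|W_i|\le1$ and $\beta(k)\le Bk^{-\gamma}$. They may depend on $n$. Let $m\le n$ be any sequence with $nm^{-\gamma-1}\to0$ and $\sum_{i,j}|\mathrm{Cov}(W_i,W_j)|\le m^2n^{-c}$ for some $c>0$. Then, for fixed $u,\bar u>0$,
$$\mathbb E\min\Big\{\Big(\frac{|\sum_iW_i|}{m}-u\Big)_+,\ \bar u\Big\}\le\Big(\frac{B}{2u^\gamma}+o(1)\Big)\,n\,m^{-\gamma-1}.$$

**Observation 3: a shuffled burst is contamination.** Condition A4 allows the sample to contain a burst of $m$ consecutive unusual observations with probability of order $\pi_n$. Suppose the burst has binomial length, its observations have law $O$, and all others have law $P$. After shuffling, the data are an independent sample from a mixture $(1-d)P+dO$. The number $m$ in (1) is the burst length needed to confuse two jumps that are $2r$ apart.

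### 2.3 The optimal interval

Fix an accuracy $\eta\in(0,1)$. By Lemma C.1, there are $A\ge1$ and a kernel $\omega\in L^p[0,A]$ such that
$$b+\nu\le1+\eta,\quad\text{where}\quad b=\sup_{g\in\mathcal G([0,A])}\Big|g(0)-\int_0^A\omega g\Big|,\quad \nu=I^{1/q}\|\omega\|_p>0. \tag{5}$$
Write $\psi_T(y)=\max\{-T,\min\{y,T\}\}$, and set
$$\delta=\frac r{2+6\eta},\quad h=\Big(\frac\delta M\Big)^{1/s},\quad \tilde m=m(2\delta),\quad\lambda=\frac{2\delta\nu}{q\tilde m},\quad T_0=r^{1-q}.$$

**Step 1. Pilot fit.** On each side of the cutoff within $\mathcal W=[-Ah,Ah]$, fit a polynomial of degree $S$ by minimizing the Huber loss with derivative $\psi_{T_0}$. If there are several minimizers, take the one with the smallest coefficient norm. Call the fit $\hat f$.

**Step 2. Clipped kernel correction.** Split $(0,Ah]$ into equal bins $J_1,\dots,J_D$, where $D$ is a large constant chosen in the proof. For $j\geq1$, put $J_{-j}=-J_j$ and $\omega_{\pm j}=\pm\int_{J_j/h}\omega$. Let $n_j$ count the observations in $J_j$. Define
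$$\hat\theta=\theta(\hat f)+\sum_j\frac{\omega_j}{n_j}\sum_{i:X_i\in J_j}\psi_{T_j}\big(Y_i-\hat f(X_i)\big),\qquad T_j=\frac{\lambda nc_X|J_j|}{|\omega_j|}, \tag{6}$$
omitting bins with $\omega_j=0$ or $n_j=0$. Each $T_j$ is of order $T_0$.

**Step 3. Noise injection.** Let
$$e_n^*=\frac{1-2\alpha}8\,G_\gamma B\,\pi_n .$$
Draw $\xi$ from (3) with $\alpha'=\alpha-e_n^*$ and $w=\lambda\tilde m/(\gamma+1)$, which is at most $r/3$. Report $[\hat\theta+\xi\pm r]$.

This interval is dependence-ignorant.

**Theorem 1 (Limit of ignorance).** Under Assumptions 1 and 2,
$$\mathrm{CE}_n^{\rm ign}(r)\sim e_n^*=\frac{1-2\alpha}{8}\cdot\frac{(\gamma+1)^{\gamma+1}}{\gamma^\gamma}\cdot\frac{Bn}{m^{\gamma+1}} .$$

- **(Attainment.)** For large $n$, the interval above has coverage error at most $(1+C\eta)e_n^*$, where $C$ does not depend on $\eta$.
- **(Lower bound.)** The lower bound holds even if $\mathcal P$ is restricted to stationary, finitely dependent processes that satisfy A3 with $c_k=0$. Their dependence range may grow with $n$.

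The lower bound also shows that the factor $1/2$ in Proposition 1 cannot be reduced.

**Remark 1 (Must the mixing rate be known?).** It is needed for the constant but not for the order. The proof shows that $D$ can be chosen without using $B$ or $\gamma$ so that
$$\sup_{\mathcal P}\mathbb P(|\hat\theta-\theta(f)|>r)=O(\pi_n). \tag{7}$$
Tune $\hat\theta$ to the radius $cr$, for a fixed $c\in(0,1)$. Add any symmetric noise that gives mass $1-\alpha$ to $[-r,r]$ and has constant density on $[r-cr,r+cr]$. Coverage given the data is then exactly $1-\alpha$ unless the displacement exceeds $cr$, so the coverage error is $O(\pi_n)$. A Gaussian density flattened near its critical values is one such noise.

**Remark 2 (Is non-triviality imposed?).** Yuan requires the pivot to have a limiting density that is positive on all of $\mathbb R$. We do not, and the staircase (3) has bounded support. Our lower bounds hold with or without that requirement.

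### 2.4 Intervals of random length

Studentized intervals, including Yuan's, satisfy a length bound only with high probability. Such an interval could widen when it detects a burst. This freedom does not remove the polynomial loss.

**Proposition 2.** Under Assumptions 1 and 2, let $\mathrm{CI}_n$ be dependence-ignorant. Suppose $\mathbb P(\mathrm{length}(\mathrm{CI}_n)>2r)\to0$ uniformly over the i.i.d. laws in $\mathcal P$. Then
$$\mathrm{CE}(\mathrm{CI}_n)\gtrsim n^{-\gamma}r^{-(\gamma+1)(1+1/s)} .$$

Theorem 1 gives an upper bound for this class with $q$ in place of $1$ in the factor $1+1/s$. The two exponents agree as $p\to\infty$. We do not determine the exact order for random lengths at finite $p$.

## 3 Optimal Coverage Error When the Time Order Is Used

### 3.1 A three-segment interval

Fix $\eta\in(0,1/8)$ and an integer $N$ with $\pi_n^{N}=O(n^{-\gamma})$.

**Step 1. Three estimates.** Take the first, central and last $\lfloor\eta n\rfloor$ observations. Cut each segment into $4N+2$ equal blocks, discarding any remainder, and keep every second block. On each kept block compute (6), tuned to the block's size and the radius $r/4$. Let $\hat\theta_1,\hat\theta_2,\hat\theta_3$ be the medians within the three segments.

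**Step 2. A vote.** Let $\theta^*$ be whichever of $\hat\theta_1,\hat\theta_3$ is closer to $\hat\theta_2$, and let $\theta^\circ$ be the other. Let $\theta'$ be a point closest to $\theta^\circ$ subject to $|\theta'-\theta^*|\ge2r$. Break ties by a fixed rule.

**Step 3. Interval construction.** Put $\alpha'=\alpha-(1-2\alpha)2^{\gamma-1}Bn^{-\gamma}$. Report $[\theta^*-r,\theta^*+r)$ with probability $1-\alpha'$, and $[\theta'-r,\theta'+r)$ otherwise.

**Theorem 2 (Limit of all inference).** Under Assumptions 1 and 2,
$$\mathrm{CE}_n^{\rm all}(r)\sim(1-2\alpha)\,2^{\gamma-1}B\,n^{-\gamma}.$$
For large $n$, the three-segment interval attains this value up to a factor $1+C\eta$, where $C$ does not depend on $\eta$.

The value does not involve the radius, the smoothness or the moments. The least favourable process is nonstationary, which A1–A4 allow. It has a rare change point, uniformly located in the central fraction $1/\gamma$ of the sample.

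### 3.2 The price of ignorance

**Corollary 1.** Under Assumptions 1 and 2, fix $0<\kappa<\gamma$. Then $\mathrm{CE}_n^{\rm all}(r)=O(n^{-\kappa})$ for every admissible $a$, whereas
$$\mathrm{CE}_n^{\rm ign}(r)=O(n^{-\kappa})\iff a\le\frac{\gamma-\kappa}{(\gamma+1)(q+1/s)} .$$
This excludes some admissible $a$ exactly when
$$\kappa>\kappa_0:=\frac{\gamma s(2-q)-sq-1}{2s+1},$$
and $\kappa_0$ is positive.

Up to coverage accuracy $n^{-\kappa_0}$, ignoring dependence thus costs nothing in the exponent of the length. Beyond it, the cost is polynomial.

The same proofs give exact minimax deviation probabilities.

**Corollary 2.** Under Assumptions 1 and 2, consider $\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb P(|\tilde\theta-\theta(f)|>r)$. Over randomized dependence-ignorant estimators, it is asymptotic to $G_\gamma B\pi_n/4$. Over all randomized estimators, it is asymptotic to $2^\gamma Bn^{-\gamma}$.

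### 3.3 Comparison with other results

**Coverage error.** Worst-case coverage error was studied by Hall and Jing (1995). Calonico, Cattaneo and Farrell (2022) obtain optimal rates within a class of Wald-type local polynomial intervals for independent data. Jirak and Wu (2026) obtain minimax normal approximation rates for dependent sums over all data-based denominators. These are rate results for statistics of a prescribed form. Theorems 1 and 2 constrain length instead and identify the constants.

**Ignoring dependence.** Song (2016) and Leung (2022) construct ordering-free procedures and regard their slower rates as the price of robustness. Leung's Remark 1, credited there to Auerbach, already contains a test based on added Gaussian noise. Kojevnikov and Song (2023) prove impossibility results for large clusters. These papers do not give minimax coverage errors.

**Tools.** The order $nm^{-\gamma-1}$ is that of the Fuk–Nagaev inequality for mixing sequences (Rio, 2017, Chapter 6). This order is known to be optimal for sums (Dedecker, Gouëzel and Merlevède, 2018). Proposition 1 supplies the constant for ramp losses.

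We also borrow several ideas:

- two-point contamination bounds (Huber, 1968; Chen, Gao and Ren, 2018);
- the duality between a modulus of continuity and an optimal kernel (Donoho, 1994);
- Huber regression with a diverging threshold (Sun, Zhou and Fan, 2020);
- medians of blocks under mixing (Lerasle and Oliveira, 2011; Lovas and Tukora, 2026).

## 4 Conclusions

In the polynomially mixing RDD model with known constants, the coverage accuracy of noise injection can be improved by a power of $n$ without using the time order. The gain comes from clipping the estimator and flattening the noise near its critical values.

For fixed-length dependence-ignorant intervals, the improvement stops at $e_n^*$, the error caused by one shuffled burst. An interval that uses the order is limited only by disturbances spanning about half the sample, and its error is smaller by a further power of $n$.

## Appendix A. Proof of Results in Section 2

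All bounds are uniform over $\mathcal P$, and $n$ is taken large. Constants may depend on $\eta$, except in expressions of the form $C\eta$. We use three standard facts (Bradley, 2005; Rio, 2017; Berbee, 1979).

- **F1.** If $E$ and $E'$ are past and future events at distance $k$, then $\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')+\beta(k)/2$.
- **F2 (Davydov).** Variables at distance $k$ satisfy $|\mathrm{Cov}(U,V)|\le C\beta(k)^{1-2/p}\|U\|_p\|V\|_p$ for $2<p\le\infty$.
- **F3 (Berbee).** Any $N$ successive blocks at distance at least $k$ from one another can be coupled with mutually independent copies. The coupling fails with probability at most $N\beta(k)$.

### Proof of Proposition 1

Write $\Sigma_t=\sum_{i\le t}W_i$ and $\pi=nm^{-\gamma-1}$, so that $\pi\ge n^{-\gamma}$. Fix $0<\eta<u/4$.

Let $t_1$ be the first $t\in[1,n]$ with $|\Sigma_t|>\eta m$. Let $t_2$ be the last $t\in[1,n]$ with $|\Sigma_n-\Sigma_{t-1}|>\eta m$. If there is no such time, put $t_1=\infty$ or $t_2=-\infty$. Either time can be finite only if $\max_t|\Sigma_t|>\eta m/2$. By Lemma C.3, this has probability $O(\pi)$.

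Suppose $|\Sigma_n|>um$. Then both times are finite. Also $t_1\le t_2$, since otherwise
$$|\Sigma_n|\le|\Sigma_{t_1-1}|+|\Sigma_n-\Sigma_{t_1-1}|\le2\eta m .$$
Splitting the sum before $t_1$ and after $t_2$ gives $|\Sigma_n|\le2\eta m+t_2-t_1+1$.

Put $k=\lfloor(u-2\eta)m\rfloor$ and $l=\lceil\bar um\rceil$. In every case,
$$\min\{(|\Sigma_n|-um)_+,\bar um\}\le\min\{(t_2-t_1+1-k)_+,l\}=\sum_{t=1}^{n-k}1\{t-l<t_1\le t,\ t_2\ge t+k\}.$$
The event $\{t-l<t_1\le t\}$ depends on $W_1,\dots,W_t$. The event $\{t_2\ge t+k\}$ depends on $W_{t+k},\dots,W_n$. By F1, the expectation of the sum is at most
$$\tfrac12n\beta(k)+l\,\mathbb P(t_1<\infty)\,\mathbb P(t_2>-\infty)\le\tfrac12nBk^{-\gamma}+O(m\pi^2).$$
Divide by $m\pi$, let $n\to\infty$, and then let $\eta\to0$. ∎

### Proof of Theorem 1 (upper bound)

**Step 1 (A good event).** Let $|\chi|\le1_{\mathcal W}$ and $T\asymp T_0$. By A2, $|\mathbb E[\psi_T(\varepsilon_i)\mid X_i]|\le CT^{1-p}\le Cr$. Thus $\sum_i\chi(X_i)\psi_T(\varepsilon_i)$ has mean $O(nhr)$.

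Center the summands and divide them by $2T$. Lemma C.2 bounds their total absolute covariance by $Cnh/T_0^2\asymp m^2/(nhr^2)$. Since $nhr/T_0\asymp m$, Lemma C.3 gives
$$\mathbb P\Big(\Big|\sum_i\chi(X_i)\psi_T(\varepsilon_i)\Big|>y\,nhr\Big)\le Cy^{-\gamma-1}\pi_n+o(\pi_n)\qquad(y\ge y_0). \tag{A.1}$$
Here $y_0$ only has to dominate the mean, so it does not involve $B$ or $\gamma$.

Let $\phi(x)\in\mathbb R^{2S+2}$ list the functions $(x/(Ah))^j$, $0\le j\le S$, restricted to each half of $\mathcal W$. Write $\phi_i=\phi(X_i)$ and $\Psi_j=\sum_{i:X_i\in J_j}\psi_{T_j}(\varepsilon_i)$. Let $\mathcal E$ be the event that all of the following hold:

1. each $n_j$ and each entry of $\sum_i\phi_i\phi_i^\top$ is within $nh/\log n$ of its mean;
2. at most $nh/\log n$ observations have $X_i\in\mathcal W$ and $|\varepsilon_i|>\log n$;
3. $|\Psi_j|\le nhr\sqrt{\log n}$ for every bin with $\omega_j\neq0$;
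4. $|\sum_i\phi_i\psi_{T_0}(\varepsilon_i)|\le Lnhr$.

The count in item 2 has mean $O(nh/\log^pn)$. For items 1 and 2, apply Lemma C.3 with $v=Cn$ and $x\asymp nh/\log n$. Since $nh^2$ grows polynomially and $x/m\to\infty$, they fail with probability $o(\pi_n)$. By (A.1), so does item 3.

Finally, (A.1) lets us choose $L$, independently of $D$, so that $\mathbb P(\mathcal E^c)\le2\eta\pi_n$ for large $n$. Steps 2 and 3 take place on $\mathcal E$.

**Step 2 (The pilot fit).** For $T\asymp T_0$ and $u=O(r)$,
$$\psi_T(\varepsilon_i+u)=\psi_T(\varepsilon_i)+u+O(r)1\{|\varepsilon_i|>\log n\}. \tag{A.2}$$
Let $\vartheta^\top\phi$ consist of the Taylor polynomials of $f_\pm$ at $0$. On $\mathcal W$, the residual $R_i=f(X_i)-\vartheta^\top\phi_i$ is at most $Cr$ in absolute value. By A1 and item 1, the smallest eigenvalue of $\sum_i\phi_i\phi_i^\top$ is at least $cnh$.

For $|t|=L'r$, the derivative of the Huber criterion at $\vartheta+t$ in the direction $t$ is
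$$-\sum_it^\top\phi_i\,\psi_{T_0}(\varepsilon_i+R_i-t^\top\phi_i)\ge|t|\,nhr\,\{cL'-L-C-o(1)\}.$$
This is positive for a large constant $L'$. By convexity, every minimizer lies within $L'r$ of $\vartheta$. Hence $\sup_{\mathcal W}|f-\hat f|\le Cr$, with $C$ independent of $D$.

The functions $x\mapsto(f-\hat f)(\pm hx)/\delta$, with their one-sided values at $0$, belong to $\mathcal G([0,A])$ and are bounded. By Lemma C.1(a), they have a Lipschitz constant $L''$ independent of $D$. Choose $D$ so that $\|\omega\|_1L''A/D\le\eta$.

Let $\bar u_j$ be the sample mean of $f-\hat f$ in $J_j$. Then (5) gives
$$\Big|\sum_j\omega_j\bar u_j-\theta(f-\hat f)\Big|\le2\delta(b+\eta). \tag{A.3}$$

**Step 3 (The displacement).** Let $\mu_j=\mathbb P(X_i\in J_j)\ge c_X|J_j|$, and define
$$V_i=\sum_j\frac{\omega_j}{\lambda n\mu_j}1\{X_i\in J_j\}\psi_{T_j}(\varepsilon_i).$$
The choice of $T_j$ gives $|V_i|\le1$. Items 1 and 3 give $\sum_j\omega_j\Psi_j/n_j=\lambda\sum_iV_i+o(r)$. Together with (A.2) and (A.3),
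$$|\hat\theta-\theta(f)|\le2\delta(b+\eta)+\lambda\Big|\sum_iV_i\Big|+o(r).$$

We now bound the mean of this sum. By Jensen's inequality,
$$\mathbb E[|\varepsilon_i|^p1\{|\varepsilon_i|\le T\}\mid X_i]\ge(\sigma^2-CT^{2-p})^{p/2}.$$
Therefore $\mathbb E[|\varepsilon_i|^p1\{|\varepsilon_i|>T\}\mid X_i]\le K+o(1)$. For $y\geq0$ we also have $(y-T)_+\le y^pT^{1-p}/(pq^{p-1})$. Using $\mathbb E[\varepsilon_i\mid X_i]=0$, and then Jensen's inequality on each bin,
$$\lambda\Big|\sum_i\mathbb EV_i\Big|\le\frac{K+o(1)}{pq^{p-1}}\sum_j|\omega_j|T_j^{1-p}\le\frac{2K+o(1)}{pq^{p-1}}\|\omega\|_p^p(\lambda nc_Xh)^{1-p}.$$
By definition, $\lambda nc_Xh=\nu(K/\delta)^{q-1}/(qI)$ and $\|\omega\|_p^p=\nu^pI^{1-p}$. The bound therefore equals $2\delta\nu/p+o(r)$.

Put $\Sigma=\sum_i(V_i-\mathbb EV_i)$. Since $\lambda\tilde m=2\delta\nu/q$, $b+\nu\le1+\eta$ and $2\delta(1+3\eta)=r$, we obtain
$$|\hat\theta-\theta(f)|\le r+\lambda(|\Sigma|-\tilde m). \tag{A.4}$$

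**Step 4 (Coverage).** By (4), (A.4) and the choice of $w$, the coverage is at most $1-\alpha'$. It falls short of $1-\alpha'$ by at most
$$\mathbb P(\mathcal E^c)+\frac{(1-2\alpha')(\gamma+1)}2\,\mathbb E\min\Big\{\Big(\frac{|\Sigma|}{\tilde m}-\frac\gamma{\gamma+1}\Big)_+,2\Big\}.$$
The truncation at $2$ is valid because the factor before the expectation exceeds $1/2$.

We have $|V_i-\mathbb EV_i|\le1+Ch$ and $|V_i|\le C|\varepsilon_i|1\{X_i\in\mathcal W\}/T_0$. After dividing both the summands and $\tilde m$ by $1+Ch$, Lemma C.2 shows that Proposition 1 applies. The shortfall is thus at most
$$2\eta\pi_n+\Big(\frac{1-2\alpha'}4G_\gamma B+o(1)\Big)n\tilde m^{-\gamma-1}. \tag{A.5}$$
This is at most $(2+C\eta)e_n^*$. As $1-\alpha'=1-\alpha+e_n^*$, the coverage error is at most $(1+C\eta)e_n^*$.

For (7), choose $L$ using $y_0$ alone. Then $\mathbb P(\mathcal E^c)=O(\pi_n)$, and (7) follows from (A.4) and Lemma C.3. ∎

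### Proof of Theorem 1 (lower bound)

**Step 1 (Burst processes).** Let $\eta\in(0,1/2]$, and let $d\to0$ with $nd\gtrsim m$. Put
$$\ell=\lceil nd+(nd)^{2/3}\rceil,\qquad\rho=\tfrac12G_\gamma B\ell^{-\gamma-1}.$$
Then $\ell=o(n)$ and $n\rho\to0$.

Independently at each $t\in\mathbb Z$, a burst starts with probability $\rho$. It covers $\min\{N_t,\ell\}$ consecutive times beginning at $t$, where $N_t\sim\mathrm{Bin}(n,d)$. Independently of its length, it has type 1 with probability $1-\eta$ and type 2 otherwise.

The state at time $i$ is the type of the most recently started burst that covers $i$, or $0$ if there is none. Given the states, draw the observations independently from laws $P,O,O'$ in states $0,1,2$ respectively. Call the resulting law $\mathbb B(P,O,O')$.

This process is stationary and $\ell$-dependent. States 1 and 2 have probabilities $(1-\eta)\varpi$ and $\eta\varpi$ for some $\varpi$. By (2),
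$$\varpi\le\rho\ell=o(r^2),\qquad d\gtrsim r^2. \tag{A.6}$$

The past up to $t$ and the future from $t+k$ share only $(\ell-k)_+$ possible starting times. Redrawing the bursts at these times for the future makes it independent of the past. Nothing changes unless one of the two draws contains a burst. Hence
$$\beta(k)\le2\rho(\ell-k)_+\le Bk^{-\gamma},$$
because $k^\gamma(\ell-k)\le\ell^{\gamma+1}/G_\gamma$. So A4 holds.

Only $n+\ell-1$ starting times can affect the sample. With probability $1-n\rho+o(n\rho)$, none of them carries a burst. With probability $n\rho+o(n\rho)$, exactly one does, and it lies in $[1,n-\ell+1]$. Chebyshev's inequality gives $\mathbb P(N_t>\ell)\to0$.

Shuffling $N_t$ draws from $O$ with $n-N_t$ draws from $P$ gives exactly $[(1-d)P+dO]^{\otimes n}$. The law of the shuffled sample is therefore within total variation $o(n\rho)$ of
$$(1-n\rho)P^{\otimes n}+(1-\eta)n\rho\,[(1-d)P+dO]^{\otimes n}+\eta n\rho\,Q' \tag{A.7}$$
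for some law $Q'$. Shuffling does not change the coverage of a dependence-ignorant interval.

**Step 2 (A symmetric mixture).** Choose $g_0$ admissible in the definition of $I$, with $\int|g_0|^q\le(1+\eta)I$. In this proof let $\delta=(1+\eta)r/2$ and $h=(\delta/M)^{1/s}$. Define $g(x)=\delta g_0(x/h)$ for $x>0$ and $g(x)=-\delta g_0(-x/h)$ for $x\le0$. Both $g$ and $-g$ are admissible regression functions, and their jumps are $\pm(1+\eta)r$.

Put $K'=(1-\eta)K$ and $\zeta=K'^{\,1-q}|g|^q$. Let $T=g/\zeta$ where $g\ne0$, and $T=0$ elsewhere. Uniformly on $\{g\ne0\}$,
$$\zeta|T|^p=K',\qquad|T|\to\infty,\qquad\zeta T^2\to0 .$$

Choose $c'$ with $c_X<c'<\min\{1/2,(1+\eta)c_X\}$ and $c'(\sigma^p+K')<B_1$. Let the density $\varphi$ equal $c'$ on an interval of length $O(h)$ containing the support of $g$, and be constant elsewhere on $[-1,1]$. That constant tends to $1/2$. Set
$$d_0=\int\zeta\varphi,\qquad d=\frac{d_0}{1+d_0},\qquad\varphi_O=\frac{\zeta\varphi}{d_0}.$$
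By (1), $m\le nd_0\le(1+C\eta)m$. Step 1 now fixes $\ell$, $\rho$ and $\varpi$.

Define
$$e=T+g,\qquad E=\frac{1-\eta}\eta e^2-\sigma^2,\qquad\Delta=\frac{\varpi\,\zeta E}{(1-\varpi)d_0}.$$
On $\{g\ne0\}$ we have $0<E\le CT^2$. By (A.6), $\Delta\geq0$ tends to $0$ uniformly.

We use the following two laws.

- Under $P$, $X$ has density $\varphi$. Given $X=x$, $Y=T(x)$ with probability $\zeta(x)$, and otherwise $Y=\pm v(x)$ with a fair sign. Here $v^2=(\sigma^2-\Delta+g^2-\zeta T^2)/(1-\zeta)$.
- Under $O$, $X$ has density $\varphi_O$ and $Y=-T(X)$.

Then $P$ has regression function $g$ and conditional variance $\sigma^2-\Delta$, and $v\to\sigma$ uniformly. The mixture
$$R=(1-d)P+dO=\frac{P+d_0O}{1+d_0}$$
puts equal mass at $T(x)$ and $-T(x)$. It is therefore invariant under $Y\mapsto-Y$.

**Step 3 (Membership in the model).** Type 2 bursts serve to make the first two moment conditions in A2 exact. Write $\varepsilon=Y-g(X)$, so that $\varepsilon=-e(X)$ under $O$. Let $O'$ and $O''$ both have design density $\varphi_O$, with errors
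$$\varepsilon=\frac{1-\eta}\eta e(X)\ \text{ under }O',\qquad\varepsilon=\pm\Big(\sigma^2+\frac{1-\eta\varpi}{\eta(1-\varpi)}E(X)\Big)^{1/2}\ \text{ under }O'',$$
where the sign is fair. Set $\mathbb P_+=\mathbb B(P,O,O')$ and $\mathbb P_+'=\mathbb B(P,P,O'')$.

Under $(1-\eta)O+\eta O'$, the error has conditional mean $0$ and conditional second moment $\sigma^2+E$. By construction, $(1-\varpi)\varphi\Delta=\varpi\varphi_OE$. It follows that both processes satisfy $\mathbb E[\varepsilon_i\mid X_i]=0$ and $\mathbb E[\varepsilon_i^2\mid X_i]=\sigma^2$ exactly.

Their design densities are $\varphi(1+o(1))$, so A1 holds.

For the $p$th moment in A2, the law $P$ contributes at most $c'(\sigma^p+K')+o(1)$ where $g\ne0$, and at most $\sigma^p/2+o(1)$ elsewhere. The other laws contribute at most $C\varpi\varphi_O|T|^p=O(\varpi/d_0)=o(1)$. So A2 holds.

For A3, condition on the states. Under $P$, we have $\mathbb E[|\varepsilon|1\{X\in J\}]\le(\sigma/2+o(1))|J|$. Under the other laws the bound is $C(r/d)|J|$, since $\zeta|T|=|g|\le Cr$. Note that $r/d\to\infty$. By conditional independence, the left side of A3 is at most
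$$\{\sigma^2/4+o(1)+C\varpi r^2/d^2\}|J|^2 .$$
By (A.6), this is at most $B_2|J|^2$.

Thus $\mathbb P_+$ and $\mathbb P'_+$ belong to $\mathcal P$, with jump $(1+\eta)r$. Their images $\mathbb P_-$ and $\mathbb P'_-$ under $Y\mapsto-Y$ belong to $\mathcal P$, with jump $-(1+\eta)r$. Both pairs lead to the same mixture $R$.

**Step 4 (Comparing coverages).** An interval of length at most $2r$ cannot contain both jumps. Under $R^{\otimes n}$, it therefore covers one of them with probability at most $1/2$. By symmetry, suppose this is the positive jump. Let $c_0$ be the probability of covering it under $P^{\otimes n}$.

Applying (A.7) to $\mathbb P'_+$ and then to $\mathbb P_+$ gives
$$c_0\le1-\alpha+\mathrm{CE}+\eta n\rho+o(n\rho),$$
$$1-\alpha-\mathrm{CE}\le(1-n\rho)c_0+(\tfrac12+\eta)n\rho+o(n\rho).$$
Hence $2\,\mathrm{CE}\ge n\rho\,(\frac12-\alpha-2\eta-o(1))$. Since $n\rho\ge(1-C\eta)G_\gamma B\pi_n/2$, letting $\eta\to0$ gives
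$$\liminf_n\mathrm{CE}_n^{\rm ign}(r)/e_n^*\ge1 .\qquad∎$$

### Proof of Proposition 2

This time we make the mixture itself a member of the model.

**Step 1 (The laws).** Under $R$, let $X$ be uniform on $[-1,1]$. Independently, let $Y$ be uniform on the four points $\pm\sigma\sqrt{1\pm c}$, where $c\in(0,1)$ satisfies $\sigma^p(1+c)^{p/2}<2B_1$.

Take $g$ as in the preceding proof, but with $\delta=3r/2$, so that $\theta(g)=3r$. Let $\mathcal W$ be an interval of length of order $h$ containing its support. The likelihood ratio
$$\Lambda(x,y)=1+\frac{g(x)y}{\sigma^2}+g(x)^2\,\frac{y^2-\sigma^2}{c^2\sigma^4}=1+O(r)$$
changes the conditional mean to $g$ and keeps the conditional variance equal to $\sigma^2$.

Put $\zeta=Lr1_{\mathcal W}$ and $d=\frac12\int\zeta\asymp r^{1+1/s}$. Choose $L$ so large that $(1-\zeta)\Lambda\le1$ and $|g|\le\sigma\zeta/2$. Define probability laws $P$ and $O$ by
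$$\frac{\mathrm dP}{\mathrm dR}=\frac{(1-\zeta)\Lambda}{1-d},\qquad R=(1-d)P+dO .$$
Independent sampling from $R$ and from $P$ gives members of $\mathcal P$, with jumps $0$ and $3r$.

Under $O$, $X$ is uniform on $\mathcal W$. The error $Y-g(X)$ has conditional mean $-g/\zeta$ and conditional second moment $\sigma^2+g^2/\zeta$. Let $O'$ have the same design and two equally likely errors, with mean $g/\zeta$ and second moment $\sigma^2-g^2/\zeta$.

Consider $\mathbb B(P,O,O')$ with $\eta=1/2$; note that $nd\gtrsim m$. Its errors have conditional mean $0$ and conditional variance $\sigma^2$. They are bounded, the burst densities are $O(1/h)$, and $\varpi=o(r^2)=o(h^2)$. Hence A1–A3 hold as before, and the process belongs to $\mathcal P$ with jump $3r$.

**Step 2 (Coverage).** Under $R^{\otimes n}$, the interval contains $0$ with probability at least $1-\alpha-\mathrm{CE}$. Its length is at most $2r$ with probability $1-o(1)$. It therefore contains $3r$ with probability at most $\alpha+\mathrm{CE}+o(1)$. By (A.7),
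$$1-\alpha-\mathrm{CE}\le(1-n\rho)(1-\alpha+\mathrm{CE})+\tfrac12n\rho(\alpha+\mathrm{CE})+\tfrac12n\rho+o(n\rho).$$
Thus $4\,\mathrm{CE}\ge(1-3\alpha-o(1))n\rho$. Finally, $n\rho\asymp n(nr^{1+1/s})^{-\gamma-1}$. ∎

## Appendix B. Proof of Results in Section 3

### Proof of Theorem 2 (upper bound)

**Step 1 (Each segment).** The model is invariant under time shifts. By (7), each block estimate errs by more than $r/4$ with probability $O(\pi_n)$. A median errs by more than $r/4$ only if at least $N+1$ of its $2N+1$ block estimates do. By F3, the events $E_j=\{|\hat\theta_j-\theta(f)|>r/4\}$ have probability $O(n^{-\gamma})$.

**Step 2 (The vote).** Put $F=E_1\cap(E_2\cup E_3)$ and $F'=(E_1\cup E_2)\cap E_3$. The segments are at least $(1/2-2\eta)n$ apart. By F1,
$$\mathbb P(F)+\mathbb P(F')\le B\{(\tfrac12-2\eta)n\}^{-\gamma}+O(n^{-2\gamma}). \tag{B.1}$$

The two candidate intervals are disjoint, so coverage given the data never exceeds $1-\alpha'$. We bound the shortfall in three cases.

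- If neither $F$ nor $F'$ occurs, at most one estimate errs. Then $|\theta^*-\theta(f)|\le3r/4$, and the shortfall is $0$.
- If exactly one occurs, then $E_1\cap E_3$ does not. One of $\theta^*,\theta^\circ$ is within $r/4$ of $\theta(f)$, so one candidate covers. The shortfall is at most $1-2\alpha'$.
- If both occur, the shortfall is at most $1-\alpha'\le2(1-2\alpha')$.

The expected shortfall is thus at most $(1-2\alpha')\{\mathbb P(F)+\mathbb P(F')\}$. By (B.1), this is at most $(2+C\eta)(1-2\alpha)2^{\gamma-1}Bn^{-\gamma}$. The choice of $\alpha'$ gives the claim. ∎

### Proof of Theorem 2 (lower bound)

**Step 1 (A rare change point).** Let $f_j(x)=3rj\,1\{x>0\}$ for $j=0,1$. Under $P_j$, let $X$ be uniform and $Y=f_j(X)\pm\sigma$ with a fair sign. Independent sampling from $P_j$ belongs to $\mathcal P$.

Put $\pi_*=(1-\eta)2^{\gamma+1}Bn^{-\gamma}$. Let $U$ be uniform on $[\frac12-\frac1{2\gamma},\frac12+\frac1{2\gamma}]$. All states are $0$, except in the following disjoint cases.

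- With probability $\pi_*/2$, the times $i\le nU$ are in state 1.
- With probability $\pi_*/2$, the times $nU<i\le n$ are in state 1.
- With probability $\pi_*\sqrt r$, all times $i\le n$ are in state 2.

Under $\mathbb P_j$, the observations are independent given the states. They have law $P_j$ in state 0 and law $P_{1-j}$ in state 1. In state 2, $X$ is uniform and $Y-f_j(X)$ takes two equally likely values. Their mean is $-e/(2\sqrt r)$ and their second moment is $\sigma^2-e^2/(2\sqrt r)$, where $e=(f_{1-j}-f_j)(X)$.

Each $i\le n$ is in state 1 with probability exactly $\pi_*/2$. Hence $\varepsilon_i=Y_i-f_j(X_i)$ has conditional mean $0$ and conditional variance $\sigma^2$. The $X_i$ are independent and uniform, and $|\varepsilon_i|\le\sigma+o(1)$. So A1–A3 hold.

**Step 2 (Mixing).** Let $F_U$ be the distribution function of $U$. Then $F_U\le\Lambda_+$, where $\Lambda(x)=\frac12+\gamma(x-\frac12)$ is the tangent at $1/2$ to the convex function $2^{-\gamma-1}(1-x)^{-\gamma}$. The function $\Lambda_+$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Therefore
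$$F_U(x)+F_U(y)\le2^{-\gamma-1}(1-x-y)^{-\gamma}\qquad(x,y\ge0,\ x+y<1).$$

It suffices to bound the mixing coefficients of the states. Consider the state vectors up to $t$ and from $t+k$. If $t+k>n$, the second vector is constant. Otherwise, the probability that both are nonzero is
$$c=\frac{\pi_*}2\Big\{F_U\Big(\frac tn\Big)+F_U\Big(1-\frac{t+k}n\Big)\Big\}+\pi_*\sqrt r\le\frac{1-\eta}2Bk^{-\gamma}+o(n^{-\gamma}).$$

Regard the joint law of the two vectors, minus the product of their laws, as a matrix. All its row and column sums vanish. Its total absolute mass is therefore at most four times its absolute mass on the entries where both vectors are nonzero. The latter is at most $c+4\pi_*^2$.

Total variation is half the total absolute mass. It is thus at most $2c+8\pi_*^2\le Bk^{-\gamma}$, and $\mathbb P_j\in\mathcal P$.

**Step 3 (Coverage).** Given that state 1 occurs, the sample has the same law $Q$ under $\mathbb P_0$ and $\mathbb P_1$. Since the two jumps are $3r$ apart, $Q(\theta(f_j)\in\mathrm{CI})\le1/2$ for some $j$. For this $j$,
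$$1-\alpha-\mathrm{CE}\le(1-\pi_*)(1-\alpha+\mathrm{CE})+\pi_*/2+\pi_*\sqrt r .$$
Hence $\mathrm{CE}\ge(1-2\alpha-o(1))\pi_*/4$. Let $\eta\to0$. ∎

### Proof of Corollaries 1 and 2

Corollary 1 follows from the two theorems and $\pi_n\asymp n^{-\gamma+a(\gamma+1)(q+1/s)}$. Positivity of $\kappa_0$ follows from $\gamma(2-q)>q+1/s$.

For the upper bounds in Corollary 2, take $\alpha'=0$. Use (A.5) for the estimator $\hat\theta+\xi$, and (B.1) for the estimator $\theta^*$.

For the lower bounds, an estimator misses one of the two jumps by more than $r$ with probability at least $1/2$ under $R^{\otimes n}$, and likewise under $Q$. In the least favourable processes of Theorems 1 and 2, these laws have weights $(1-\eta+o(1))n\rho$ and $\pi_*$ respectively. Let $\eta\to0$. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.**

- (a) If $A\ge1$, $g\in\mathcal G([0,A])$ and $\|g\|_q\le C_0$, then $g,g',\dots,g^{(S)}$ are bounded by a constant depending only on $C_0$, $S$ and $q$.
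- (b) $0<I<\infty$.
- (c) For each $\eta>0$, some $A$ and $\omega$ satisfy (5).

**Lemma C.2.** Under Assumptions 1 and 2, let $V_i$ be a function of $(X_i,\varepsilon_i)$. If $|V_i|\le1$, then $\sum_j|\mathrm{Cov}(V_i,V_j)|\le C$. If $|V_i|\le|\varepsilon_i|1\{|X_i|\le Ah\}$ with $A$ fixed and $h\to0$, then $\sum_j|\mathrm{Cov}(V_i,V_j)|\le Ch$.

**Lemma C.3.** Let $W_1,\dots,W_n$ be centered, with $|W_i|\le1$, $\beta(k)\le Bk^{-\gamma}$ and $\sum_{i,j}|\mathrm{Cov}(W_i,W_j)|\le v$. For every integer $N\ge1$ and every $x\ge8N$,
$$\mathbb P\Big(\max_{t\le n}\Big|\sum_{i\le t}W_i\Big|>x\Big)\le C_{N,B,\gamma}\big\{(v/x^2)^N+nx^{-\gamma-1}\big\}.$$

Lemma C.2 follows Hansen (2008) and Lemma G.4 of Yuan (2026). Lemma C.3 is a form of the Fuk–Nagaev inequality in Rio (2017). We include their short proofs.

### Proof of Lemma C.1

**Step 1 (Parts (a) and (b)).** Each $x\in[0,A]$ lies in a subinterval of length one. On it, the Taylor polynomial $P_x$ of $g$ at $x$ is within $1$ of $g$, so its $L^q$ norm is at most $C_0+1$. Equivalence of norms on polynomials of degree at most $S$ gives (a).

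A sufficiently stretched smooth bump is admissible, so $I<\infty$. By (a), admissible functions with $\int|g|^q\le1$ have a common Lipschitz constant. Since $g(0)=1$, it follows that $I>0$.

**Step 2 (Cutting off).** We claim that, for large $A$,
$$g\in\mathcal G([0,A]),\quad\|g\|_q^q\le I\quad\Longrightarrow\quad g(0)\le1+\eta. \tag{C.1}$$
Take a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Put $\chi_A=\chi(\cdot/A)$, and extend $g\chi_A$ by zero. By (a), its derivatives up to order $S$ are bounded uniformly in $A$ and $g$.

Since $s>S$, there is a constant $u_0\geq1$ such that its Taylor remainder is at most $|y-x|^s$ whenever $|y-x|\ge u_0$.

Now let $|y-x|<u_0<A/2$. If $x$ or $y$ exceeds $A$, the remainder is zero. Otherwise it equals $\chi_A(y)\{g(y)-P_x(y)\}$ plus the Taylor remainder of $\chi_AP_x$. Every nonzero term of $(\chi_AP_x)^{(S+1)}$ contains a derivative of $\chi_A$. The total remainder is therefore at most $(1+C/A)|y-x|^s$.

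For large $A$, the function $\tilde g=g\chi_A/(1+\eta)$ thus belongs to $\mathcal G([0,\infty))$, has compact support, and satisfies $\int|\tilde g|^q\le I$. Suppose $t=\tilde g(0)>1$. Then $t^{-1}\tilde g(t^{1/s}\,\cdot)$ is admissible in the definition of $I$, and its integral is at most $t^{-q-1/s}I<I$. This contradiction proves (C.1).

**Step 3 (Duality).** Consider the convex set
$$\mathcal C=\{(g-v,t):g\in\mathcal G([0,A]),\ \|v\|_q\le I^{1/q},\ t\le g(0)\}\subset L^q[0,A]\times\mathbb R .$$
It has nonempty interior. By (C.1), the point $(0,1+\eta)$ is not in that interior. The Hahn–Banach theorem gives a nonzero pair $(\omega,\mu)\in L^p\times\mathbb R$ with
$$\mu t-\int\omega u\le\mu(1+\eta)\qquad\text{for all }(u,t)\in\mathcal C.$$

Letting $t\to-\infty$ shows that $\mu\ge0$. If $\mu=0$, taking $g=0$ forces $\omega=0$. So we may take $\mu=1$. Maximizing over $v$ and $t$ yields
$$g(0)-\int\omega g+I^{1/q}\|\omega\|_p\le1+\eta\qquad(g\in\mathcal G([0,A])).$$
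The class is symmetric, so $b+\nu\le1+\eta$. It contains all constants, so $\int\omega=1$ and $\nu>0$. ∎

### Proof of Lemma C.2

The first claim follows from F2 and $\gamma>1$.

For the second, A1 and A2 give $\mathbb E|V_i|^u\le Ch$ for $u=1,2,p$. We treat three ranges of lags.

- Lags below $k_0$ contribute $O(h)$ by the Cauchy–Schwarz inequality.
- By A3, a lag $k_0\le k\le1/h$ contributes at most $C(c_kh+h^2)$. These terms sum to $O(h)$.
- By F2, the remaining lags contribute at most
$$Ch^{2/p}\sum_{k>1/h}k^{-\gamma(1-2/p)}\le Ch^{2/p+\gamma(1-2/p)-1}\le Ch,$$
because $\gamma>2(p-1)/(p-2)$. ∎

### Proof of Lemma C.3

We may assume $x\le n$. Split the indices into blocks of length $l=\lfloor x/(4N)\rfloor$, with the last block possibly shorter. Note that $l\ge x/(8N)$.

If the maximum exceeds $x$, then some partial sum of the odd block sums, or of the even block sums, exceeds $(x-l)/2\ge Nl$ in absolute value. By F3, each of these two families can be made independent at a total cost of at most $\lceil n/l\rceil\beta(l)\le Cnx^{-\gamma-1}$.

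The block sums are centered, are bounded by $l$, and have total variance at most $v$. For such independent variables, the maximal form of Bennett's inequality bounds the probability that some partial sum exceeds $y$ by $(\mathrm ev/(ly))^{y/l}$. Take $y=Nl$, and add the bounds for the two signs and the two families. ∎
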